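# Catalyst without Tuning: Accelerating a Method of Unknown Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catalyst accelerates a linearly convergent method by applying it to regularized sub-problems. To attain its complexity bounds, the user must know the strong convexity of the objective and how the speed of the method depends on the regularization. The bounds also contain an extra logarithmic factor. We give a scheme that is supplied with a starting point and a list of inner methods, and with no numerical parameter. The speeds of the methods are unknown, and some of the methods may not converge at all. With high probability, the scheme matches, up to an absolute constant, the accelerated rate of the best method of the list under its best regularization. No logarithmic factor multiplies this rate. The search is paid for once, by an additive term that depends neither on the accuracy, nor on the starting point, nor on the strong convexity. Quadratic growth may replace strong convexity, and the asymptotic rate is governed by the local growth of the objective and the local speed of the methods.

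## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^p}\ \{f(x)= f_0(x)+\psi(x)\},$$

where $f_0$ is convex with $L$-Lipschitz gradient and $\psi$ is proper, closed and convex. The solution set $X^*$ is nonempty. Given $x_0\in\operatorname{dom}f$, we write $\Delta=f(x_0)-f^*$ and $R=\operatorname{dist}(x_0,X^*)$. The *gap* of a point $z$ for a function $h$ is $h(z)-h^*$, where $h^*=\min h$. The symbol $\log$ denotes the logarithm in base two.

The Catalyst scheme of Lin, Mairal and Harchaoui (2018) applies a method $\mathcal M$ to the sub-problems

$$h_{\kappa,y}(z)=f(z)+\frac\kappa2\|z-y\|^2 .$$

It assumes that $t$ iterations of $\mathcal M$ multiply the expected gap by at most $C_{\mathcal M}(1-\tau_{\mathcal M})^t$. Its global complexity results (Propositions 17 and 18 of that paper) bound the number of iterations needed for accuracy $\varepsilon$ by

$$O\!\left(\frac{\sqrt Q}{\tau_{\mathcal M}}\log\frac{2\Delta}{\varepsilon}\,\log\frac{2C_{\mathcal M}(L+\kappa)\sqrt Q}{\kappa}\right)
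\quad\text{and}\quad
O\!\left(\frac1{\tau_{\mathcal M}}\sqrt{\frac{\kappa R^2}{\varepsilon}}\,\log\frac{16C_{\mathcal M}(L+\kappa)R^2}{\varepsilon}\right).\tag{1}$$

The first bound is for $\mu$-strongly convex objectives, with $Q=1+\kappa/\mu$, and the second is for convex ones.

These bounds are only as good as the choice of $\kappa$, which should maximize $\tau_{\mathcal M}/\sqrt{\mu+\kappa}$. This choice requires both $\mu$ and the function $\kappa\mapsto\tau_{\mathcal M}$. Lin et al. point out that worst-case estimates of either can be pessimistic, and they single out adaptation to hidden strong convexity as an important problem. A grid search would multiply the complexity by the size of the grid.

We show that none of this information is needed. Suppose that the $r$-th method of a given list happens to halve the gap of the sub-problems with parameter about $\kappa$ in time $T$. Without being told $r,\kappa,T,\mu,L,R$ or $\varepsilon$, our scheme reaches accuracy $\varepsilon$, with probability $1-\delta$, in time

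$$O\!\left(T\sqrt Q\,\log\frac{2\Delta}\varepsilon+TP\right)\quad\text{and}\quad O\!\left(T\sqrt{\frac{\kappa R^2}\varepsilon}+TP\right),\tag{2}$$

respectively, where

$$P=r^2\Lambda^5\log(2/\delta),\qquad \Lambda=1+|\log\kappa|+\log(1+L/\kappa)+\log T .\tag{3}$$

The hidden constants are absolute. In particular, the leading terms do not depend on $r$, even if the list is infinite. The precise statement is Theorem 8.

The rest of this section discusses related work and outlines the approach. Section 2 introduces two tools, Section 3 describes the scheme, Section 4 analyzes it, and Section 5 concludes.

### 1.1 Related Work

Generic acceleration rests on the accelerated proximal point algorithm of Güler (1992); see also Frostig et al. (2015). Two later works are the closest to ours.

Ivanova et al. (2019) adjust $\kappa$ during the run, using the variable-step framework of Monteiro and Svaiter (2013). Their method takes bounds $L_d\le L\le L_u$ on the relevant smoothness constant. Besides logarithms, its guarantee loses a factor $\max\{\sqrt{L_u/L},\sqrt{L/L_d}\}$ against the tuned rate.

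Carmon et al. (2022) remove the extra logarithm in (1) with a scheme called RECAPP. Their parameters are known in advance, and their inner method must satisfy a condition involving two starting points, which is stronger than halving the gap.

Adaptation to unknown properties of the *objective* has a long history (Nesterov, 2013; Fercoq and Qu, 2018; Lan et al., 2023), and there are recent results for general growth conditions (Jiang et al., 2026; Kuruzov et al., 2026; Wu and Grimmer, 2026). These works design particular gradient methods or restart a given one. To our knowledge, none of them accelerates a black box whose *speed* is unknown.

We borrow several ingredients:

- The outer step and its acceptance test are those of Monteiro and Svaiter (2013).
- We obtain small subgradients by accumulative regularization (Allen-Zhu, 2018; Lan et al., 2023).
- We remove the bias of approximate proximal points by multilevel Monte Carlo (Blanchet and Glynn, 2015), following Asi et al. (2021) and Carmon et al. (2022).
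- Our restart rule compares successive decreases of the objective, in the spirit of Alamo et al. (2019) and Aujol et al. (2021).
- Sharing time among infinitely many programs goes back to Levin (1973). Hutter (2002) made the overhead additive by searching for proofs of correctness. Here a subgradient inequality takes the place of such proofs.

### 1.2 Overview of the Scheme

**Steps that can be checked.** A guess of the parameters is used to attempt a long proximal step, and one subgradient tells us whether the attempt worked. A wrong guess can therefore waste time, but it cannot damage the iterates.

**Amortizing the check.** Producing a good subgradient costs about $\log(L/\kappa)$ halvings. Paying this at each sub-problem would bring back a logarithmic factor. We pay it once for a step that is worth that many sub-problems.

**Paying for failures.** Each guess has an account, which receives a small income, pays for attempts and is refunded generously after a success. We always try the most ambitious guess that can pay. A correct guess soon becomes solvent forever, while all the failures together use a bounded fraction of the time.

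**Summary of the guarantees.**

| Scheme | Inner method | Must be supplied | Factor multiplying the tuned rate |
|---|---|---|---|
| Catalyst | linearly convergent | $\kappa,\mu,L$ | logarithmic |
| Ivanova et al. | linearly convergent | $L_d,L_u$ | $\tilde O(\max\{\sqrt{L_u/L},\sqrt{L/L_d}\})$ |
| RECAPP | two-point condition | $\kappa,\mu$, inner budget | constant |
| This paper | any list containing a linearly convergent method | nothing | constant (with the additive term $TP$) |

## 2 Halving Routines and Certificates

### 2.1 Halving Routines

A *halving routine for $\sigma>0$* receives $y\in\mathbb R^p$ and $z\in\operatorname{dom}f$. Using fresh randomness, it returns $z'$ such that, for $h=h_{\sigma,y}$,

$$h(z')\le h(z)\qquad\text{and}\qquad \mathbb E[h(z')-h^*]\le\tfrac12\,(h(z)-h^*).\tag{4}$$

By "$k$ halvings" we mean $k$ calls, each started at the output of the previous one. The following tool concerns known parameters. It is proved in Appendix A.

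**Proposition 1 (Lowering the regularization).** *Let $N\ge1$ be a power of two. From a halving routine for $\kappa$, one can build a halving routine for $\kappa/N^2$ that uses, in expectation, $O(N)$ calls, evaluations of $f$ and vector operations. This cost bound holds even if the given routine violates the second inequality of (4).*

### 2.2 Certificates

A pair $(x,g)$ is a *$\lambda$-step at $y$* if

$$g\in\partial f(x)\qquad\text{and}\qquad\langle g,y-x\rangle\ge\frac\lambda2\|g\|^2.\tag{5}$$

The inequality is equivalent to $\|\lambda g+x-y\|\le\|x-y\|$. Our subgradients come from proximal gradient steps.

**Lemma 2 (Proximal gradient step).** *Let $h=h_{\sigma,y}$ with $\sigma\ge0$, and let $\tilde h=f_0+\frac\sigma2\|\cdot-y\|^2$. For $z\in\mathbb R^p$ and $\eta>0$, set*

$$z^+=\operatorname{prox}_{\eta\psi}(z-\eta\nabla\tilde h(z)),\qquad \zeta=\frac{z-z^+}\eta+\nabla\tilde h(z^+)-\nabla\tilde h(z).$$

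*Then $\zeta\in\partial h(z^+)$. If $\eta(L+\sigma)\le1$, then for all $u$,*

$$h(z^+)\le h(u)+\frac{\|u-z\|^2}{2\eta}\qquad\text{and}\qquad\|\zeta\|^2\le\frac2\eta\,(h(z)-h(z^+)).$$

*If moreover $\sigma=0$, then $(z^+,\zeta)$ is an $\eta$-step at $z$.*

*Proof.* The inclusion is the optimality condition of the proximal operator. For $\eta(L+\sigma)\le1$, Lemma 2.3 of Beck and Teboulle (2009) states that

$$2\eta\,(h(u)-h(z^+))\ge\|u-z^+\|^2-\|u-z\|^2\quad\text{for all }u.$$

This gives the first bound. The map $I-\eta\nabla\tilde h$ is nonexpansive, so $\eta\|\zeta\|\le\|z-z^+\|$, and taking $u=z$ gives the second bound. For $\sigma=0$, we have $\|\eta\zeta+z^+-z\|=\eta\|\nabla f_0(z^+)-\nabla f_0(z)\|\le\|z^+-z\|$. ∎

The inclusion holds for every $\eta$, so the test (5) is sound even when $L$ has been guessed wrongly.

## 3 Acceleration without Parameters

**Requirement on the methods.** We are given a finite or infinite list $\mathcal M_1,\mathcal M_2,\dots$. It may consist of a single method, or contain the same method with different step sizes, batch sizes or sampling rules. Each method receives a sub-problem, a starting point and a time budget, and returns a point within that budget.

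One unit of time is enough for a vector operation or for an evaluation of $f$, $\nabla f_0$ or $\operatorname{prox}_{\eta\psi}$. For a finite sum, a unit is thus a pass over the data. Scalar bookkeeping is not counted.

We call $(r,\kappa,T)$, with $T\ge1$, a *valid triple* if $\mathcal M_r$ satisfies the second inequality of (4) for all $y$ and $z$, all $\sigma\in[\kappa,2\kappa]$ and all budgets in $[T,2T]$. Nothing is assumed about other methods, parameters or budgets.

This covers the assumption of Lin et al. If it holds for parameters in $[\kappa,2\kappa]$ and an iteration is counted as a unit, then $T=\lceil\ln(2C_{\mathcal M})/\tau_{\mathcal M}\rceil$ gives a valid triple.

**Configurations.** A *configuration* is a tuple $(r,\kappa,T,m)$ in which $\kappa,T,m$ are integer powers of two with

$$m\ge2,\qquad 2^{-m}\le\kappa\le2^m,\qquad 1\le T\le2^m .$$

We attach to it the step sizes $\eta=2^{-m}/\kappa$ and $\lambda=m^2/\kappa$.

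Its *basic routine* runs $\mathcal M_r$ on $h_{\kappa,y}$ with budget $T$ and keeps the better of the output and the starting point. The configuration is *good* if this is a halving routine for $\kappa$ and $\eta(L+\kappa)\le1$. Whether it is good or not, we treat the basic routine as a halving routine, and derive routines for smaller parameters from Proposition 1.

**Inner loops.** A configuration can make two kinds of attempts.

> **Long step at $y$.** Let $S=\log m$ and $\sigma_s=4^s/\lambda$, so that $\sigma_S=\kappa$. Write $h_s=h_{\sigma_s,y}$.
>
> 1. Take a proximal gradient step of size $\eta$ for $h_S$ from $y$. Then perform $m$ halvings on $h_S$.
> 2. For $s=S-1,\dots,0$, continue with three halvings on $h_s$. Perform ten more on $h_0$, and call the result $u_0$.
> 3. Set $\phi_0=h_0$. For $s=0,\dots,S-1$, set $\phi_{s+1}=\phi_s+\frac{3\sigma_s}2\|\cdot-u_s\|^2$, and obtain $u_{s+1}$ from $u_s$ by six halvings on $\phi_{s+1}$.
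> 4. Perform $m$ more halvings on $\phi_S$. Then take a proximal gradient step of size $\eta$ for $\phi_S$, which gives $x$ and $\zeta\in\partial\phi_S(x)$. Set $g=\zeta-\sigma_0(x-y)-\sum_{s<S}3\sigma_s(x-u_s)\in\partial f(x)$.
>
> The attempt *succeeds* if $(x,g)$ is a $\lambda$-step at $y$.

Up to an additive constant, $\phi_s$ is a sub-problem with parameter $\sigma_s$, so these halvings are defined.

> **Contraction from $(x,g)$, where $g\in\partial f(x)$.** This attempt has one more parameter, a power of two $N\in[1,m]$.
>
> Starting from $z=x$, repeat $54m$ times: replace $z$ by the result of one halving on $h_{\kappa/N^2,z}$ started at $z$. Then take a proximal gradient step of size $\eta$ for $f$, which gives $(x',g')$.
>
> The attempt *succeeds* if $f(x')\le f(x)$ and $\|g'\|\le2^{-m}\|g\|$.

A halving for $\sigma_s$ takes expected time $O(Tm2^{-s})$. The two attempts therefore take expected time at most $C_1Tm$ and $C_1TNm$, for an absolute constant $C_1\ge1$. We define their *prices* as $4C_1Tm$ and $4C_1TNm$. An attempt whose running time would exceed its price is interrupted and fails. By Markov's inequality, this has probability at most $1/4$.

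**Choice of the configuration.** A *candidate* $\omega$ is a configuration, together with $N$ in the case of contractions. Let $c_\omega$ be its price, and give it the income $w_\omega=w_0r^{-2}m^{-3}$. For each $r$ and $m$ there are $O(m^2\log m)$ candidates, and $m$ ranges over powers of two. We can thus fix an absolute constant $w_0>0$ such that $\sum_\omega w_\omega\le1/2$.

Each candidate is offered a positive *reward*, specified below, which may depend on the past. Its *yield* is its reward divided by its price.

> **Scheduler.** A clock $t$ starts at $0$. A candidate with $n_\omega$ attempts and $s_\omega$ successes has the credit
> $$B_\omega=w_\omega t+c_\omega(4s_\omega-n_\omega).$$
> It is *solvent* if $B_\omega\ge c_\omega$. Repeat the following decision: let a solvent candidate of largest yield make an attempt, and advance $t$ by its price. If there is none, advance $t$ by one.

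Only finitely many candidates are solvent at any time, and the time actually spent is at most $t$.

**Outer loop.** The state is a triple $(x,v,A)$. A candidate with step size $\lambda$ solves $a^2=\lambda(A+a)$ for $a>0$, and attempts a long step at $y=(Ax+av)/(A+a)$. A failure leaves the state unchanged. A success $(x',g)$ leads to

$$(x,v,A)\leftarrow(x',\,v-ag,\,A+a).\tag{6}$$

A *phase with threshold $H$* starts from a state $(u,u,0)$ and ends as soon as $A\ge H$. Its *decrement* is $f(u)-f(u')$, where $u'$ is the final value of $x$. The next phase starts from $(u',u',0)$. A phase is *slow* if the previous phase had the same threshold and the new decrement exceeds half of the previous one.

> **Algorithm 1.** The input is $x_0$. The active parts below share the time equally, and each thread has its own scheduler. The output at any time is the best outer iterate so far.
>
> **Thread I.** From $(x_0,x_0,0)$, run the outer loop forever, with rewards $\sqrt\lambda$.
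>
> **Calibration.** Set $u=x_0$ and $H=1$. Repeatedly compute the proximal gradient step of size $H$ for $f$ from $u$. If it is an $H$-step at $u$, accept it as a phase consisting of one step. Otherwise halve $H$. After the first slow phase, stop and launch Threads II and III.
>
> **Thread II.** From the last point of the calibration, run phases with rewards $\sqrt{\min\{\lambda,H\}}$. Multiply $H$ by four at the start and after each slow phase.
>
> **Thread III.** From the last pair $(x,g)$ of the calibration, attempt contractions with rewards $m$. After a success, replace $(x,g)$ by $(x',g')$.

Thread I handles convex objectives. Threads II and III give linear convergence, for large and small $Q$ respectively.

## 4 Convergence and Complexity Analysis

We first treat the outer loop, then the attempts, and finally combine the two. We say that $f$ has *quadratic growth with constant $\mu>0$* if

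$$f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2\qquad\text{whenever }f(x)\le f(x_0).\tag{7}$$

Strong convexity implies (7). For such $x$ and $g\in\partial f(x)$, convexity gives $f(x)-f^*\le\|g\|\operatorname{dist}(x,X^*)$, and hence

$$f(x)-f^*\le2\|g\|^2/\mu.\tag{8}$$

### 4.1 Analysis of the Outer Loop

The first lemma is due to Monteiro and Svaiter (2013). We include its short proof.

**Lemma 3 (Progress of accepted steps).** *After at least one update (6) from $(u,u,0)$, with step sizes $\lambda_1,\dots,\lambda_k$,*

$$f(x)\le f(z)+\frac{\|z-u\|^2}{2A}\quad\text{for all }z,\qquad\text{and}\qquad\sum_i\sqrt{\lambda_i}\le2\sqrt A .$$

*Proof.* Consider one update, with $A'=A+a$ and $v'=v-ag$, and let $z\in\operatorname{dom}f$. By convexity, (5) and $a^2=\lambda A'$,

$$\begin{aligned}A(f(x')-f(x))+a(f(x')-f(z))&\le A'\langle g,x'-y\rangle+a\langle g,v-z\rangle\\&\le-\tfrac{a^2}2\|g\|^2+a\langle g,v-z\rangle=\tfrac12\|v-z\|^2-\tfrac12\|v'-z\|^2 .\end{aligned}$$

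Thus $A(f(x)-f(z))+\frac12\|v-z\|^2$ never increases. Moreover, $\sqrt{A'}-\sqrt A\ge a/(2\sqrt{A'})=\sqrt\lambda/2$. ∎

An *epoch* is a maximal sequence of consecutive phases with the same threshold. Only its last phase can be slow. We write $\log^+=\max\{\log,0\}$.

**Lemma 4 (Counting phases).** *Assume (7).*

1. *If a phase with threshold $H$ is slow, then $\mu H<3$.*
2. *If the first $k$ phases of an epoch with threshold $H$ bring the gap of $f$ from $\Delta'$ to $\Delta''>0$, then*
$$k\le4+\log\frac{\Delta'}{\Delta''}+\log^+\frac1{\mu H}.$$

*Proof.* Consider a phase from $u$ to $u'$, with gaps $e$ and $e'$. Apply Lemma 3 with $z=u+s(\bar u-u)$, where $\bar u$ is the projection of $u$ on $X^*$ and $s\in[0,1]$. The case $s=0$ shows that phases do not increase $f$, so (7) applies at $u$. Therefore

$$e'\le\Big(1-s+\frac{s^2}{\mu H}\Big)e .$$

If $\mu H\ge3$, the choice $s=1$ gives $e-e'\ge2e'$. The next decrement is at most $e'$, so the next phase is not slow. This proves the first claim.

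The choice $s=\frac12\min\{1,\mu H\}$ gives $e-e'\ge\frac14\min\{1,\mu H\}\,e$. For $k\ge2$, the phases $2,\dots,k-1$ are not slow. The decrement of phase $k-1$ is thus at most $2^{2-k}\Delta'$, and it is at least $\frac14\min\{1,\mu H\}\Delta''$. Comparing the two bounds proves the second claim. ∎

The next proposition is the reason why the search has an additive cost. It assumes nothing about the candidates other than $\omega$.

**Proposition 5 (Guarantee of the scheduler).** *Let $t^\circ$ be a decision time that is a stopping time. Suppose that, from $t^\circ$ on, every attempt of a fixed candidate $\omega$ succeeds with conditional probability at least $1/2$. Then there is a random variable $\xi\ge0$, with $\mathbb P(\xi\ge u)\le e^{-u/2}$ for all $u\ge0$, such that every decision time $t$ is followed by a decision time not exceeding*

$$241\Big(t^\circ+(1+\xi)\frac{c_\omega}{w_\omega}\Big)+40\,W(t).$$

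*Here $W(t)$ is the sum, over the successful attempts completed by time $t$, of the reward of the attempt divided by the yield of $\omega$ when the attempt began.*

*Proof.* **The candidate $\omega$ becomes solvent forever.** Let $X_i=3$ if its $i$-th attempt from $t^\circ$ on succeeds, $X_i=-1$ if it fails, and $X_i=0$ if there is no such attempt. Since $\frac12(e^{-3/2}+e^{1/2})<1$, the sequence $\exp(-\frac12\sum_{i\le n}X_i)$ is a supermartingale. By the maximal inequality for nonnegative supermartingales, $\xi=\sup_{n\ge0}(-\sum_{i\le n}X_i)$ has the stated tail.

Credits are never negative. At a decision time $t\ge t^\circ$ we therefore have $B_\omega\ge w_\omega(t-t^\circ)-c_\omega\xi$. Hence $\omega$ is solvent at all decision times

$$t\ge t_0:=t^\circ+(1+\xi)c_\omega/w_\omega .$$

**Failures use a bounded fraction of the time.** Split a decision time as $t=t_{\rm s}+t_{\rm f}+t_{\rm i}$, according to whether the clock advanced for a success, for a failure or while idle. Summing all credits gives

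$$0\le\sum_{\omega'}B_{\omega'}\le t/2+3t_{\rm s}-t_{\rm f}.$$

This has two consequences. First, $t\le8t_{\rm s}+2t_{\rm i}$. Second, a solvent candidate has price at most $3.5t$, so the next decision time is at most $5t+1$.

**Conclusion.** The first decision time $t_1\ge t_0$ satisfies $t_1\le5t_0+1\le6t_0$. From $t_1$ on, the clock is never idle and every attempt has at least the yield of $\omega$. The price of such an attempt is at most its reward divided by the yield of $\omega$. Hence $t\le8t_1+8W(t)\le48t_0+8W(t)$, and $5t+1\le241t_0+40W(t)$. ∎

### 4.2 Analysis of the Inner Loops

**Proposition 6 (Long steps).** *A long step attempted by a good configuration, at any $y\in\mathbb R^p$, succeeds with probability at least $1/2$.*

*Proof.* It suffices to show that the uninterrupted attempt succeeds with probability at least $3/4$. Let $\bar x$ minimize $h_0$, and let $D=\|y-\bar x\|$. For every $s$,

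$$h_0^*\le h_s^*\le h_s(\bar x)\le h_0^*+\sigma_sD^2/2.\tag{9}$$

**Decreasing the regularization.** By Lemma 2 with $u=\bar x$, and by (9), the first proximal gradient step has gap at most $(\kappa+1/\eta)D^2/2\le2^m\kappa D^2$ for $h_S$. After step 1, the expected gap is at most $\sigma_SD^2$.

Suppose that the expected gap for $h_{s+1}$ is at most $\sigma_{s+1}D^2$. Since $h_s\le h_{s+1}$, (9) shows that the expected gap for $h_s$ is at most $\frac32\sigma_{s+1}D^2=6\sigma_sD^2$. Three halvings bring it below $\sigma_sD^2$.

Write $e_s=\mathbb E[\phi_s(u_s)-\phi_s^*]$. We have shown that $e_0\le2^{-10}\sigma_0D^2$.

**Increasing the regularization.** We have $\phi_{s+1}(u_s)=\phi_s(u_s)$ and $\phi_{s+1}^*\ge\phi_s^*$. Thus $e_{s+1}\le e_s/64$, and

$$\sqrt{\sigma_se_s}\le4^{-s}\sigma_0D/32 .$$

Neither the halvings nor the final step increase the function to which they are applied. For $s<S$, it follows that

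$$\phi_s^*+\tfrac32\sigma_s\|x-u_s\|^2\le\phi_S(x)\le\phi_S(u_S)\le\phi_{S-1}(u_{S-1})\le\dots\le\phi_s(u_s).$$

Hence $\mathbb E\|3\sigma_s(x-u_s)\|^2\le6\sigma_se_s$. Lemma 2 also gives $\mathbb E\|\zeta\|^2\le\frac2\eta2^{-m}e_S=2\sigma_Se_S$.

**The test.** The vector $b=g+\sigma_0(x-y)=\zeta-\sum_{s<S}3\sigma_s(x-u_s)$ belongs to $\partial h_0(x)$, and

$$\mathbb E\|b\|\le\sqrt6\sum_{s=0}^S\sqrt{\sigma_se_s}\le\sigma_0D/8 .$$

With probability at least $3/4$, we therefore have $\|b\|\le\sigma_0D/2$. On this event, strong convexity gives $\|x-\bar x\|\le D/2$, so $\|x-y\|\ge D/2\ge\|b\|/\sigma_0$. Since $\sigma_0=1/\lambda$, this is (5). ∎

**Proposition 7 (Contractions).** *Suppose that the inequality in (7) holds on $\{f\le f(x)\}$. A contraction from $(x,g)$ attempted by a good configuration with $\kappa/N^2\le\mu$ succeeds with probability at least $1/2$.*

*Proof.* We again consider the uninterrupted attempt. Let $h=h_{\kappa/N^2,z}$, and let $z'$ result from one halving started at $z$. Then $f(z')\le h(z')\le h(z)=f(z)$, so all iterates stay in the level set.

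Evaluating $h$ at the midpoint of $z$ and its projection on $X^*$ gives $h^*-f^*\le\frac34(f(z)-f^*)$. Consequently,

$$\mathbb E[f(z')-f^*\mid z]\le\tfrac12(f(z)+h^*)-f^*\le\tfrac78(f(z)-f^*).$$

Since $(7/8)^6<1/2$, the $54m$ repetitions multiply the expected gap by at most $2^{-9m}$.

Lemma 2 gives $f(x')\le f(x)$. Together with (8) and $\kappa/\mu\le m^2\le4^m$, it also gives

$$\mathbb E\|g'\|^2\le2^{m+1}\kappa\cdot2^{-9m}\cdot\frac2\mu\|g\|^2\le4\cdot2^{-6m}\|g\|^2\le\tfrac14\,4^{-m}\|g\|^2 .$$

By Markov's inequality, the test fails with probability at most $1/4$. ∎

### 4.3 Global Complexity Analysis

Let $t(\varepsilon)$ be the time at which the output of Algorithm 1 first has gap at most $\varepsilon$. We call a triple *locally valid* if the requirement of Section 3 holds for all $y$ and $z$ within some fixed positive distance of $X^*$.

**Theorem 8 (Global complexity without tuning).** *There is an absolute constant $C$ with the following properties. Let $(r,\kappa,T)$ be any valid triple, let $\delta\in(0,1)$, and define $P$ by (3). With probability at least $1-\delta$, statements 1 and 2 hold for all $\varepsilon\in(0,\Delta]$ simultaneously.*

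1. *For every convex objective,*
$$t(\varepsilon)\le C\,T\left(\sqrt{\frac{\kappa R^2}{\varepsilon}}+P\right).$$
2. *If $f$ satisfies (7), then*
$$t(\varepsilon)\le C\,T\left(\sqrt{1+\frac\kappa\mu}\;\log\frac{2\Delta}\varepsilon+P\right).$$
3. *Assume in addition to (7) that its inequality holds with a constant $\mu'$ on $\{f\le f^*+\varepsilon_0\}$, for some $\varepsilon_0>0$. Let $(r',\kappa',T')$ be locally valid. Then, almost surely,*
$$\limsup_{\varepsilon\to0}\frac{t(\varepsilon)}{\log(1/\varepsilon)}\le C\,T'\sqrt{1+\frac{\kappa'}{\mu'}} .$$

*Proof.* Round $\kappa$ and $T$ up to powers of two, which changes the claimed bounds only by constant factors. Let $m$ be the least power of two with $m\ge\max\{2,\Lambda\}$, where $\Lambda$ is computed before rounding. Then $m\le2\Lambda$, and $\omega=(r,\kappa,T,m)$ is a good configuration.

Sharing time among the parts of the algorithm costs a factor of at most three. For each thread, it is enough to bound $W(t)$ at the decision times at which accuracy $\varepsilon$ has not been reached. Indeed, decision times tend to infinity, so Proposition 5 then bounds the time at which this accuracy is reached.

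For statements 1 and 2 we use that proposition twice, with $t^\circ=0$. With probability at least $1-\delta$, both variables $\xi$ are $O(\log(2/\delta))$. The candidates used have $c_\omega/w_\omega=O(Tr^2m^5)$. On this event, which does not depend on $\varepsilon$, the time needed by the thread is

$$O(TP+W).\tag{10}$$

**Convex case.** In Thread I, the yield of $\omega$ is $1/(4C_1T\sqrt\kappa)$, and Proposition 6 applies. As long as the gap exceeds $\varepsilon$, Lemma 3 gives $A\le R^2/(2\varepsilon)$, and the total reward is at most $2\sqrt A$. Hence $W=O(T\sqrt{\kappa R^2/\varepsilon})$, which proves statement 1.

**Cost of the calibration.** From now on assume (7), and write $Q=1+\kappa/\mu$. By Lemma 2, $H$ is halved only when $H>1/L$. Since $L\le2^m\kappa\le4^m$, every threshold used by the algorithm satisfies

$$H\ge4^{-m}/2,\qquad\text{and hence}\qquad\log^+\frac1{\mu H}\le\log Q+3m+1.\tag{11}$$

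The calibration thus has $O(m)$ rejected steps and $O(m)$ epochs. We sum Lemma 4 over these epochs, and the logarithms of the gaps telescope. The calibration stops, or reaches accuracy $\varepsilon$, in time

$$O\big(\log(\Delta/\varepsilon)+m(m+\log Q)\big)=O\big(\log(\Delta/\varepsilon)+m^2+\sqrt Q\big).\tag{12}$$

This is within the bound of statement 2.

**The case $\kappa/\mu>m^2$.** We use Thread II and Proposition 6. By Lemma 4, the thresholds of this thread form a geometric sequence of ratio four, bounded by $12/\mu$.

By Lemma 3, the successes that do not end a phase earn a total reward of at most $2\sqrt H$ in that phase. The last success earns at most $\sqrt H$. The yield of $\omega$ is $\sqrt{\min\{m^2/\kappa,H\}}/(4C_1Tm)$. A phase, complete or not, therefore contributes $O(T\max\{\sqrt{\kappa H},m\})$ to $W$.

Let $\Delta'_H$ and $\Delta''_H$ be the gaps before and after the completed phases with threshold $H$. Lemma 4 gives

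$$W=O(T)\sum_H\max\{\sqrt{\kappa H},m\}\Big(5+\log\frac{\Delta'_H}{\Delta''_H}+\log^+\frac1{\mu H}\Big).$$

We split this sum into three parts.

- Each maximum is $O(\sqrt Q)$. The terms $\log(\Delta'_H/\Delta''_H)$ telescope, and contribute $O(\sqrt Q\log(\Delta/\varepsilon))$.
- The other terms with $\sqrt{\kappa H}>m$ contribute at most $\sqrt Q\sum_H\sqrt{\mu H}\,\big(5+\log^+\frac1{\mu H}\big)$. This is $O(\sqrt Q)$, because the numbers $\mu H$ form a geometric sequence in $(0,12]$.
- By (11) and $\kappa\ge2^{-m}$, there are $O(m)$ thresholds with $\sqrt{\kappa H}\le m$. Their other terms contribute $O(m^2(m+\log Q))=O(m^4+\sqrt Q)$.

With (10), this proves statement 2 in this case.

**The case $\kappa/\mu\le m^2$.** We use Thread III. Let $N\ge1$ be the least power of two with $N^2\ge\kappa/\mu$. Then $N\le m$ and $N\le2\sqrt Q$. Proposition 7 applies to the candidate $(\omega,N)$, whose yield is $1/(4C_1TN)$.

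The initial pair $(x,g)$ of the thread is an $H$-step at a point $u$ with $f(u)\le f(x_0)$. Thus $\frac H2\|g\|^2\le f(u)-f(x)\le\Delta$, and $\|g\|^2\le4^{m+1}\Delta$ by (11).

Each success lowers $\log\|g\|$ by at least its reward. By (8), we have $\|g\|^2>\mu\varepsilon/2$ as long as the gap exceeds $\varepsilon$. Until then, the total reward is at most

$$\frac12\log\frac{2\cdot4^{m+1}\Delta}{\mu\varepsilon}.\tag{13}$$

Since $1/\mu\le m^2/\kappa\le8^m$, this is at most $\frac12\log(\Delta/\varepsilon)+4m$. Hence $W=O(T\sqrt Q\log(\Delta/\varepsilon)+Tm^2)$, which completes the proof of statement 2.

**Local rate.** If the calibration never stops, statement 3 follows from (12). Otherwise, the gap in Thread III is nonincreasing. It tends to zero almost surely, by the previous case applied with a sufficiently large $m$.

Round $\kappa'$ and $T'$ up to powers of two, and let $N'\ge1$ be the least power of two with $N'^2\ge\kappa'/\mu'$. Choose $m'\ge N'$ so large that $(r',\kappa',T',m')$ is a configuration with $L+\kappa'\le2^{m'}\kappa'$.

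Consider a contraction by this candidate from a point $x$ with gap $e$. It is interrupted after a fixed time, so it makes a bounded number of calls to the basic routine. In the construction of Appendix A, each starting point is a convex combination of $x$ and earlier outputs. Each center is an affine combination of the same points, with bounded coefficients. Moreover, every call satisfies

$$f(z')-f^*+\tfrac{\kappa'}2\|z'-y\|^2\le f(z)-f^*+\tfrac{\kappa'}2\|z-y\|^2 .$$

By induction on the calls, all starting points and outputs have gap at most $C'e$ for $f$, and they lie, together with all centers, within $C'\sqrt e$ of $x$. Here $C'$ depends only on the candidate. We also have $\operatorname{dist}(x,X^*)\le\sqrt{2e/\mu}$.

Once $e$ is below a fixed positive level, which we take smaller than $\varepsilon_0$, all calls thus lie in the region of local validity. The attempt is then unchanged if $\mathcal M_{r'}$ is replaced by an exact solver outside that region. Proposition 7 therefore applies with $\mu'$.

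Apply Proposition 5 with $t^\circ$ the first decision time at which this level is reached. By (13), the total reward before accuracy $\varepsilon$ is at most $\frac12\log(1/\varepsilon)$ plus a constant. Thus $t(\varepsilon)$ is $O(T'N'\log(1/\varepsilon))$ plus an almost surely finite term that does not depend on $\varepsilon$. ∎

**Discussion.** The algorithm does not depend on the triple, so the theorem may be applied with the most favorable one for the objective at hand. Taking $\kappa=\mu$ shows that, when a method is already fast without acceleration, the scheme keeps its rate up to a constant factor and the additive term.

The leading terms cannot be improved in general. For Nesterov's method, $T=O(\sqrt{L/\kappa})$ gives a valid triple for every $\kappa\le L$. The leading terms then become $\sqrt{LR^2/\varepsilon}$ and, for $\kappa\ge\mu$, $\sqrt{L/\mu}\log(2\Delta/\varepsilon)$. These are the optimal first-order complexities (Nesterov, 2004).

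## 5 Conclusion

Generic acceleration requires no knowledge of the objective's constants, of the speed of the inner method, or of which inner method works. Lacking all three costs only a term independent of the accuracy, and the leading terms are free of the extra logarithms in (1).

The result has limitations. The scheme uses function values, and it is randomized even when the inner methods are deterministic. Its constants are large, and we make no claim about practical performance. At low accuracy, the term $TP$ may exceed the bound (1) of a perfectly tuned Catalyst. We do not know the smallest possible additive term.

## Appendix A. Proof of Proposition 1

The case $N=1$ is trivial. Let $N\ge2$ and $\sigma=\kappa/N^2$. Let $\phi$ be the given sub-problem with parameter $\sigma$, divided by $\kappa-\sigma$. Then $\phi$ is $N^{-2}$-strongly convex. Define

$$F(y)=\min_z\Big\{\phi(z)+\tfrac12\|z-y\|^2\Big\},\qquad G(z,y)=\phi(z)+\tfrac12\|z-y\|^2-F(y),$$

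and let $p(y)$ be the minimizer. The Moreau envelope $F$ is convex and $1$-smooth, with $\nabla F(y)=y-p(y)$. It has the same minimum and minimizer as $\phi$.

Up to scaling, $G(\cdot,y)$ is the gap of a sub-problem with parameter $\kappa$. The given routine therefore halves it in expectation, and we call this a *halving at $y$*.

### A.1 Two Inequalities

For $z,z'\in\operatorname{dom}\phi$ and all $y,y'$,

$$G(z,y')\le2G(z,y)+\|y'-y\|^2,\tag{14}$$

$$G\Big(\frac{z+z'}2,\frac{y+y'}2\Big)\le\frac{G(z,y)+G(z',y')}2+\frac14\langle\nabla F(y)-\nabla F(y'),y-y'\rangle.\tag{15}$$

For (14), convexity of $F$ gives $G(z,y')-G(z,y)\le\langle p(y)-z,y'-y\rangle+\frac12\|y'-y\|^2$. We conclude with $\frac12\|z-p(y)\|^2\le G(z,y)$.

For (15), the function $\phi(z)+\frac12\|z-y\|^2$ is jointly convex. We then bound $F$ at the midpoint from below by the average of its tangents at $y$ and $y'$.

### A.2 Warm Starts Computed in Advance

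Let $K\ge2$ be a power of two. Square-integrable centers $y_0,\dots,y_K$ are revealed one at a time and may depend on earlier computations. The point $y_0\in\operatorname{dom}\phi$ is fixed.

Extrapolating earlier solutions may give a very large value of $\phi$. We instead solve some sub-problems at predicted future centers and interpolate between them, much as nested iteration does in multigrid methods.

For $0<j<K$, let $d_j$ be the largest power of two dividing $j$, and set $d_0=d_K=K$. The *parents* of such a $j$ are $j^\pm=j\pm d_j$. Let $D_j=\max\{d_{j^-},d_{j^+}\}$. Set $s_0=s_K=y_0$. By convention, $y_k=y_0$ for $k<0$ and $y_k=y_K$ for $k>K$.

> When $y_k$ is revealed:
>
> 1. If $k<K$, go through the powers of two $d$ with $1\le d<d_k$ in decreasing order, and set $j=k+d$. Predict $\hat y_j=y_k+d\,(y_k-y_{k-1})$. Obtain $s_j$ from $\frac12(s_{j^-}+s_{j^+})$ by $4+5\log D_j$ halvings at $\hat y_j$.
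> 2. Obtain $z_k$ from $s_k$ by $18+5\log d_k$ halvings at $y_k$.

Both parents are available when needed. Indeed, $j^-=k$, and $j^+$ is either the index treated just before, or a parent of $k$, or $K$.

**Lemma 9 (Total error of the warm starts).** *Let $g_k=\nabla F(y_k)$ and $a_k=y_k-2y_{k-1}+y_{k-2}$. Set $\Gamma=\sum_{k=0}^K\|g_k\|^2$ and $\mathcal A=\sum_{k\in\mathbb Z}\|a_k\|^2$. The procedure uses $O(K)$ halvings, and*

$$\sum_{k=0}^K\mathbb E\,G(z_k,y_k)\le30\cdot2^{-18}\,\mathbb E\big[G(y_0,y_0)+\mathcal A+\Gamma\big].$$

*Proof.* **Cost.** An index $i$ is a parent only of indices $i\pm d$, with $d<d_i$ a power of two. Thus $\sum_j\log D_j\le2\sum_i(\log d_i)^2$. At most $2K/d$ indices have $d_i=d$, so the total number of halvings is $O(K)$.

**A recursion.** Let $e_j=\mathbb E\,G(s_j,y_j)$. These numbers are finite, by induction in the order of computation, using (14) and convexity of $G(\cdot,y)$. The sum to be bounded is at most $2^{-18}\mathcal E$, where $\mathcal E=\sum_{j=0}^Kd_j^{-5}e_j$.

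For $0<j<K$, write $\bar y_j=\frac12(y_{j^-}+y_{j^+})$ and $I_j=\langle g_{j^+}-g_{j^-},y_{j^+}-y_{j^-}\rangle\ge0$. We use (14) to pass from $y_j$ to $\hat y_j$, then the halving property, then (14) to pass from $\hat y_j$ to $\bar y_j$, and finally (15). This gives

$$e_j\le\frac{e_{j^-}+e_{j^+}}{8D_j^5}+\mathbb E\big[I_j+\|\bar y_j-\hat y_j\|^2+\|y_j-\hat y_j\|^2\big].\tag{16}$$

The halving property is applied only to inputs that are known before the calls. The other inequalities hold pathwise.

**The error terms.** Fix $d$, and consider the indices $j$ with $d_j=d$. For all $k$ and $n\ge1$,

$$y_{k+n}-y_k-n(y_k-y_{k-1})=\sum_{i=1}^n(n+1-i)\,a_{k+i},\tag{17}$$

and the coefficients sum to at most $n^2$. With $k=j^-$, the left side equals $y_j-\hat y_j$ for $n=d$, and $2(\bar y_j-\hat y_j)$ for $n=2d$. By Young's convolution inequality, the two squared norms in (16) sum over these $j$ to at most $5d^4\mathcal A$.

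Summation by parts gives

$$\sum_{j:\,d_j=d}I_j=-\sum_{i=0}^{K/(2d)}\big\langle g_{2di},\;y_{2d(i+1)}-2y_{2di}+y_{2d(i-1)}\big\rangle .$$

There are no boundary terms, since $y_k$ is constant for $k\le0$ and for $k\ge K$. The second differences on the right are convolutions of $(a_k)$ with nonnegative coefficients of sum $4d^2$. The right side is thus at most $4d^2\sqrt{\Gamma\mathcal A}\le2d^2(\mathcal A+\Gamma)$.

Altogether, the error terms with $d_j=d$ sum to at most $7d^4(\mathcal A+\Gamma)$.

**Summation.** Multiply (16) by $d_j^{-5}$ and sum over $j$. Each index is a parent of at most two indices for each $d$, so the parent terms contribute at most $\frac14\mathcal E\sum_dd^{-5}\le\mathcal E/2$. The error terms contribute at most $14\,\mathbb E[\mathcal A+\Gamma]$.

By (14) and (17), $e_K\le2e_0+K^4\,\mathbb E\mathcal A$. The two endpoints thus contribute at most $e_0+\mathbb E\mathcal A$. Therefore $\mathcal E\le30\,\mathbb E[e_0+\mathcal A+\Gamma]$. ∎

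### A.3 Unbiased Gradients

Given $z_k$, draw $J\ge1$ with $\mathbb P(J=i)=2^{-i}$. Set $z^{(0)}=z_k$, and obtain $z^{(i)}$ from $z^{(i-1)}$ by two halvings at $y_k$, for $i\le J$. Define

$$\hat g_k=y_k-z^{(0)}-2^J\big(z^{(J)}-z^{(J-1)}\big).$$

This uses four halvings in expectation.

Conditionally on the past, the indefinitely continued sequence satisfies $\mathbb E\|z^{(i)}-p(y_k)\|^2\le2\cdot4^{-i}G(z_k,y_k)$. Hence $\mathbb E\|z^{(i)}-z^{(i-1)}\|^2\le18\cdot4^{-i}G(z_k,y_k)$. Averaging over $J$, the mean telescopes, and we obtain the conditional bounds

$$\mathbb E\,\hat g_k=g_k,\qquad\mathbb E\|\hat g_k-g_k\|^2\le\sum_{i\ge1}2^i\cdot18\cdot4^{-i}G(z_k,y_k)=18\,G(z_k,y_k).\tag{18}$$

### A.4 The Accelerated Loop

In this subsection, $x_0$ denotes the starting point given to the routine, $e=\phi(x_0)-\phi^*$, and $x^*$ minimizes $\phi$. Set $K=128N$, $\alpha=1/(8N)$, $\beta=1-\alpha$ and $x_{-1}=x_0$. For $k=0,\dots,K$, let

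$$y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\tfrac12\hat g_k,$$

where $z_k$ and $\hat g_k$ are computed as above. Return the point $z_k$ with the smallest value of $\phi$.

The expected cost is $O(N)$, and $\phi(z_0)\le\phi(x_0)$. All iterates are square-integrable, by induction. It remains to prove that the expected gap is halved.

**Lyapunov function.** Let $u_k=x_k-x_{k-1}$, with $u_k=0$ for $k\le0$, and let $v_k=x_k+\frac\beta\alpha u_k$. Then

$$y_k=\beta x_k+\alpha v_k,\qquad v_{k+1}=v_k-\frac{\hat g_k}{2\alpha},\qquad x_{k+1}=\beta x_k+\alpha v_{k+1}.$$

Set $\Phi_k=\beta(F(x_k)-\phi^*)+\alpha^2\|v_k-x^*\|^2$. Strong convexity gives $\Phi_0\le2e$. By smoothness, (18) and convexity, conditionally on the past,

$$\begin{aligned}\mathbb EF(x_{k+1})&\le F(y_k)-\tfrac12\|g_k\|^2+\tfrac18\mathbb E\|\hat g_k\|^2,\\ \alpha^2\,\mathbb E\|v_{k+1}-x^*\|^2&=\alpha^2\|v_k-x^*\|^2-\alpha\langle g_k,v_k-x^*\rangle+\tfrac14\mathbb E\|\hat g_k\|^2,\\ \alpha\langle g_k,v_k-x^*\rangle&\ge\beta(F(y_k)-F(x_k))+\alpha(F(y_k)-\phi^*).\end{aligned}$$

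Since $\beta\ge7/8$, these relations combine into

$$\mathbb E\Big[\Phi_{k+1}+\alpha(F(y_k)-\phi^*)+\tfrac1{16}\|g_k\|^2\Big]\le\mathbb E\big[\Phi_k+\|\hat g_k-g_k\|^2\big].$$

Let $V=\sum_{k=0}^K\mathbb E\|\hat g_k-g_k\|^2$ and $U=2e+V$. Summing over $k$ yields

$$\mathbb E\Phi_k\le U,\qquad\alpha\sum_k\mathbb E[F(y_k)-\phi^*]\le U,\qquad\mathbb E\Gamma\le16U,\qquad\sum_k\mathbb E\|\hat g_k\|^2\le17U.\tag{19}$$

**Second differences.** From $u_{k+1}=\beta u_k-\frac12\hat g_k$ we get

$$u_{k+1}-u_k=-\tfrac12\hat g_k+\tfrac\alpha2\sum_{0\le i<k}\beta^{k-1-i}\hat g_i .$$

This is a convolution whose coefficients have absolute sum at most one. For $k\le K$, we have $y_k-y_{k-1}=(1+\beta)u_k-\beta u_{k-1}$. Young's inequality and (19) then give $\sum_{k\le K}\mathbb E\|a_k\|^2\le9\cdot17U$.

The only other term of $\mathcal A$ comes from $a_{K+1}=y_{K-1}-y_K$. Each $x_k$ is a fixed convex combination of $v_0,\dots,v_k$, so $\alpha^2\mathbb E\|x_k-x^*\|^2\le U$. Since $u_k=\alpha(v_k-x_{k-1})$, it follows that $\mathbb E\|u_k\|^2\le4U$ and $\mathbb E\|a_{K+1}\|^2\le36U$. Hence $\mathbb E\mathcal A\le189U$.

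**Conclusion.** We have $G(y_0,y_0)\le e\le U$. Lemma 9 gives

$$\sum_k\mathbb E\,G(z_k,y_k)\le30\cdot2^{-18}\cdot206\,U\le U/36 .$$

By (18), $V\le U/2$, and so $U\le4e$. Finally, $\phi(z_k)\le F(y_k)+G(z_k,y_k)$, and (19) gives

$$\mathbb E\Big[\min_k\phi(z_k)\Big]-\phi^*\le\frac{U/\alpha+U}{K}\le\frac{9N\cdot4e}{128N}\le\frac e2 .\qquad\blacksquare$$
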